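\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb,amsmath,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\title{\LARGE \bf Revealing Only the Optimum in Distributed Optimization over Digraphs: Linear Convergence and the Optimal Worst-Case Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how much the agents of a directed graph (digraph) must disclose in order to minimize a sum of smooth, strongly convex costs. The finite-time push-sum based gradient method of Chen, Jiang, Charalambous and Shi converges linearly and hides individual gradients, but every agent learns the aggregate gradient at every iteration. We give an algorithm that halves its error bound at each iteration and keeps that privacy guarantee. In addition, its whole infinite run discloses only the minimizer, up to total variation $\delta$, to any curious minority and eavesdropper that do not disconnect the other agents. A constant number of gradient evaluations per iteration suffices for all but an arbitrarily small fraction of positions of the minimizer, with no extra smoothness. For the worst case we determine the optimal rate: in each fixed dimension $p\ge2$, accuracy $\varepsilon$ takes $(\log(1/\varepsilon))^{1+p/2+o(1)}$ evaluations. The lower bound holds even with a trusted server. Neither condition on the adversary can be dropped.
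\end{abstract}

\begin{keywords}
Distributed optimization, privacy preservation, directed graph, oracle complexity.
\end{keywords}

\section{INTRODUCTION}
We consider $n\ge2$ agents that exchange messages over one-way links and wish to solve
\begin{equation}\label{pro}
\min_{x\in\R^p}F(x):=\sum_{i=1}^n f_i(x),
\end{equation}
where only agent $i$ can evaluate the gradient of $f_i$. Every agent is meant to learn the minimizer $x^\star$. Ideally, it learns nothing else about the costs of the others.

For problem \eqref{pro} over digraphs, Xin and Khan \cite{xin} and Pu et al.\ \cite{pu} obtained linear convergence by gradient tracking. Another approach averages the gradients in finite time at each step. Recently, Wu et al.\ \cite{wu} combined a quantized version of it with Nesterov momentum.

Several mechanisms add privacy. Huang et al.\ \cite{huang} used differential privacy, at a loss of accuracy. Gupta et al.\ used masks that cancel over the network to protect bounded inputs in averaging \cite{gkc} and the affine parts of costs in optimization \cite{ggcv}. Gade et al.\ \cite{titan} extended masked averaging to digraphs. Our starting point is the PrFTPS-GD algorithm of Chen et al.\ \cite{chen}. It converges linearly in the number of outer iterations \cite[Theorem 1]{chen}. It also leaves an adversary with unbounded uncertainty about the gradient of any agent that has an honest neighbor or an untapped link \cite[Theorem 2]{chen}.

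Private averaging does not hide the average. Under PrFTPS-GD, a single curious agent obtains the summed gradient of all the others at every iteration. Gade et al.\ \cite{titan} asked that only the solution of a least squares problem be disclosed, but their solver gives every agent the aggregate normal equations. General secure computation \cite{bgw,abt} does not by itself remove the difficulty. An agent must know a point in order to evaluate its gradient there, and the points chosen by a gradient method depend on much more than $x^\star$.

The requirement that an approximation disclose no more than the exact answer is due to Feigenbaum et al.\ \cite{feig}, as is the idea of meeting it by adding noise to a more accurate approximation. Aggarwal et al.\ \cite{amp} and shelat and Venkitasubramaniam \cite{sv} solved the median and other discrete problems by releasing the output gradually. Xu et al.\ \cite{xxy} studied the opposite question of hiding $x^\star$ from an observer of the queries. To our knowledge, the convergence rate that is attainable for \eqref{pro} when only $x^\star$ may be disclosed has not been determined. Our contributions are the following.

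\begin{enumerate}
\item We propose a method (\textbf{Algorithm \ref{alg2}}) that converges with ratio $1/2$ per iteration (\textbf{Theorem \ref{t1}}). It keeps the privacy guarantee of \cite{chen} and also bounds all leakage beyond $x^\star$ over the infinite horizon (\textbf{Theorem \ref{t2}}).
\item We show that constantly many gradient evaluations per iteration make this leakage small for most positions of the minimizer, and for all positions if the Hessian is Lipschitz. For all costs, $O(K^{1+p/2}\ln^pK)$ evaluations give $K$ correct bits (\textbf{Theorem \ref{t3}}).
\item We prove that every algorithm with this privacy needs $\Omega(K^{1+p/2}/\ln^{3p+1}K)$ evaluations in the worst case when $p\ge2$ (\textbf{Theorem \ref{t4}}). This is the main technical result. We also show that the conditions on the adversary are needed (\textbf{Theorem \ref{t5}}).
\end{enumerate}

The stronger privacy has a price. Unlike \cite{chen}, we assume a known bound on $x^\star$, and the work and message size per iteration are exponential in $p$. The method is therefore meant for small fixed dimension.

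\textit{Notations:} The norm $\|\cdot\|$ is Euclidean, and $\Z_Q=\Z/Q\Z$. The Hellinger distance of finite measures is given by $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is a metric and does not increase when a map is applied to both measures. For probability measures, the total variation distance satisfies $\TV\le H$, and $H^2$ is subadditive over products.

\section{PRELIMINARIES AND PROBLEM STATEMENT}
\subsection{Network Model}
The agents are the nodes of a digraph $\mathcal G=(\cV,\mathcal E)$ of diameter $\Delta$. They work in synchronous rounds and have private randomness. As in \cite{chen}, messages may contain real numbers, and a node may send different messages on different outgoing links.

\begin{assumption}\label{a1}
$\mathcal G$ is strongly connected.
\end{assumption}
\begin{assumption}\label{a2}
Every $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, and $\|x^\star\|_\infty\le R$. The constants $0<\mu<L$ and $R>0$ are known.
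\end{assumption}

A \emph{profile} is a tuple $f=(f_1,\ldots,f_n)$ satisfying Assumption \ref{a2}. We write $\kappa=L/\mu$ and $G=\nabla F/n$. No bound is placed on the individual gradients.

No prior knowledge of $\mathcal G$ is needed. Each node draws a label uniformly from $[0,1]$ and sends it to its out-neighbors. It then floods a record of its own label and those of its in-neighbors. Once a node holds a record for every label it has seen, it holds all records, by Assumption \ref{a1}. Hence, almost surely, all nodes know $\mathcal G$ after $\Delta+1$ rounds and can start together.

\subsection{Secure Function Evaluation}
We use the following result of Applebaum et al.

\begin{proposition}[\cite{abt}]\label{mpc}
Let $\Phi$ be a function on a product of $n$ finite sets. There is a two-round protocol over private pairwise channels in which party $i$ supplies the $i$th argument and all parties obtain the value of $\Phi$ without error. The law of the view of any fewer than $n/2$ parties that follow the protocol depends only on their own arguments and this value. The protocol is efficient if $\Phi$ has circuits of logarithmic depth.
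\end{proposition}

\subsection{Information Set and Privacy Model}
An adversary $\cA=(\cN,\mathcal E_r)$ consists of colluding honest-but-curious nodes $\cN$ and eavesdropped links $\mathcal E_r$. A link is \emph{exposed} if it lies in $\mathcal E_r$ or has an endpoint in $\cN$. The information set $\mathcal I_\cA(f)$ covers the whole infinite run. It contains $\mathcal G$, all messages on exposed links, and the costs, random choices and gradient queries of the nodes in $\cN$. We write $\TV_\cA(f,f')$ for the total variation distance between the laws of $\mathcal I_\cA(f)$ and $\mathcal I_\cA(f')$.

\begin{definition}\label{priv}
Two profiles are \emph{$\cA$-equivalent} if they agree on $\cN$ and have the same minimizer. An algorithm is \emph{$\delta$-solution-private} against $\cA$ if $\TV_\cA(f,f')\le\delta$ for all $\cA$-equivalent $f,f'$.
\end{definition}

\begin{definition}
The \emph{hidden components} of $\cA$ are the weakly connected components left after deleting $\cN$ and the exposed links. The adversary is \emph{regular} if $|\cN|<n/2$ and there is exactly one hidden component.
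\end{definition}

\section{MAIN RESULTS}
We first carry Proposition \ref{mpc} over to digraphs and use it to build the optimization method. We then analyze its convergence, privacy and optimality.

\subsection{Secure Evaluation over Digraphs}
\textit{Masking Mechanism \cite{gkc,titan}:} Let node $i$ hold an element $g_i$ of a finite abelian group or a torus. On each link $e$, the sender transmits a fresh uniform element $r_e$. Node $i$ forms
\begin{equation}\label{mask}
\tilde g_i=g_i+\sum_{e\text{ into }i}r_e-\sum_{e\text{ out of }i}r_e,
\end{equation}
so that $\sum_i\tilde g_i=\sum_ig_i$.

\begin{lemma}\label{lmask}
The joint law of all $\tilde g_i$ and the masks on exposed links depends only on $(g_i)_{i\in\cN}$ and on the sum of the $g_i$ over each hidden component.
\end{lemma}

\begin{algorithm}[ht]
\caption{Secure Evaluation of $\Phi$ over a Digraph}\label{alg1}
\begin{algorithmic}[1]
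\State Run the protocol of Proposition \ref{mpc}, with messages encoded in a fixed group $\Z_2^\ell$. Deliver the messages of each round in parallel by steps 2--4.
\State The sender takes the message as its element, the receiver takes a fresh uniform pad, and all other nodes take $0$.
\State All nodes apply \eqref{mask} and flood the results.
\State The receiver adds the results and subtracts its pad.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{leval}
Algorithm \ref{alg1} evaluates $\Phi$ in $2(\Delta+1)$ rounds. The law of what a regular adversary observes depends only on the arguments of $\cN$ and the value of $\Phi$.
\end{lemma}
\begin{proof}
Both lemmas are proved in Appendix \ref{plem}.
\end{proof}

\subsection{A Solution-Private Gradient Method}
At each iteration, the agents evaluate their gradients on a lattice around the current point. They compute a secret estimate of $x^\star$ and release only a noisy version of it.

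Let $W=4\kappa\sqrt p$ and choose integers $m_t\ge3W$ for $t\ge0$. Set
\begin{gather*}
R_t=2^{-t}R,\qquad h_t=R_t/m_t,\qquad N_t=(t+1)m_t,\\
d_t=R_t/(4N_t),\qquad \epsilon_t=L\sqrt p\,d_t,\\
Q_t=27npN_t,\qquad S_t=(2N_t^3+N_t)/3.
\end{gather*}
Given the iterate $x(t)$ and a shift $s_t\in[0,1)^p$, the query points and the candidate estimates are
\begin{align*}
\mathcal Q_t&=\{v\in h_t(\Z^p+s_t):\|v-x(t)\|_\infty\le R_t+h_t\},\\
\mathcal Z_t&=\{z\in x(t)+d_t\Z^p:\|z-x(t)\|_\infty\le R_t\}.
\end{align*}
The function $\Phi_t$ takes from node $i$ a vector $y_i(v)\in\Z_{Q_t}^p$ for each $v\in\mathcal Q_t$, and a seed in $\Z_{S_t}^p$. It is defined in three steps.
\begin{itemize}
\item Let $\tilde G(v)$ be $Ld_t/n$ times the representative of $\sum_iy_i(v)$ in $[-Q_t/2,Q_t/2)^p$. Extend $\tilde G$ to $\mathcal Z_t$ by multilinear interpolation on the lattice cells.
\item By a fixed rule, select $z_t\in\mathcal Z_t$ such that $\|\tilde G(z_t)\|\le\min_{\mathcal Z_t}\|\tilde G\|+\epsilon_t$.
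\item Fix a map on $\Z_{S_t}$ that takes each integer value $k$ with $|k|<N_t$ exactly $(N_t-|k|)^2$ times. These counts add up to $S_t$. Apply the map to each coordinate of the sum of the seeds to get $\zeta_t$, and output $z_t+d_t\zeta_t$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Solution-Private Gradient Method}\label{alg2}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x(0)=0$.
\For{$t=0,1,\ldots$}
\State Node $1$ draws $s_t$ uniformly and floods it.
\State For each $v\in\mathcal Q_t$, node $i$ masks $\nabla f_i(v)/(Ld_t)$ in $(\R/Q_t\Z)^p$ by \eqref{mask} and rounds down to get $y_i(v)$.
\State Each node draws a uniform seed.
\State Algorithm \ref{alg1} evaluates $\Phi_t$. Its value is $x(t+1)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The accuracy of $z_t$ depends on how far $G$ is from affine near $x^\star$. Define
\begin{equation}\label{bdef}
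b_f(h,s)=\min\Big\{1,\ \min_A\max_v\frac{\|G(v)-A(v-x^\star)\|}{L\sqrt p\,h}\Big\},
\end{equation}
where $A$ is symmetric with $\mu I\preceq A\preceq LI$, and $v\in h(\Z^p+s)$ satisfies $\|v-x^\star\|\le Wh$. Let $\beta_f^2(h)$ be the mean of $b_f^2(h,s)$ over $s\in[0,1)^p$.

\begin{lemma}\label{lest}
If $\|x(t)-x^\star\|_\infty\le R_t$, then for all values of the masks,
\[
\|z_t-x^\star\|\le\kappa\sqrt p\,h_t\min\Big\{3,\ 3b_f(h_t,s_t)+\frac1{t+1}\Big\}.
\]
\end{lemma}

\begin{theorem}\label{t1}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg2} almost surely satisfies $\|x(t)-x^\star\|_\infty\le2^{-t}R$ for all $t$. Iteration $t$ takes $3(\Delta+1)$ rounds and at most $(2m_t+3)^p$ gradient evaluations per node.
\end{theorem}
\begin{proof}
The lemma and the theorem are proved in Appendix \ref{pt1}.
\end{proof}

\subsection{Privacy Analysis}
\begin{theorem}\label{t2}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm \ref{alg2} has the following properties.

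1) For every adversary $\cA$, if $f$ and $f'$ agree on $\cN$ and have the same sum over each hidden component, then $\TV_\cA(f,f')=0$.

2) For every regular $\cA$ and all $\cA$-equivalent $f,f'$,
\begin{equation}\label{leak}
\TV_\cA^2(f,f')\le81W^2\sum_{t\ge0}\frac{\beta_f^2(h_t)+\beta_{f'}^2(h_t)+(t+1)^{-2}}{m_t^2}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{pt2}.
\end{proof}

\begin{remark}
Part 1) is the usual guarantee of masking, and it yields the conclusion of \cite[Theorem 2]{chen}. Suppose that an unexposed link joins $j$ and $j'$. For any $e\in\R^p$, adding $\langle e,x\rangle$ to $f_j$ and subtracting it from $f_{j'}$ leaves the law of $\mathcal I_\cA$ unchanged. Part 2) goes further, since it also protects the sum of the honest costs.
\end{remark}

We now choose $m_t$. For $a\in[-R,R]^p$, let $f^a$ be obtained from $f$ by adding a linear term to one cost so that the minimizer becomes $a$.

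\begin{theorem}\label{t3}
Let Assumptions \ref{a1} and \ref{a2} hold, and let $\cA$ be regular.

1) Let $m_t\equiv m$ and $\mathcal B(f)=\sum_t\beta_f^2(h_t)$. For $\cA$-equivalent profiles,
\begin{equation}\label{const}
\TV_\cA(f,f')\le\frac{9W}m\sqrt{\mathcal B(f)+\mathcal B(f')+2}.
\end{equation}
There is a constant $C$, depending only on $p$ and $\kappa$, such that every profile satisfies
\begin{equation}\label{avg}
(2R)^{-p}\int_{[-R,R]^p}\mathcal B(f^a)\,da\le C.
\end{equation}
If the Jacobian of $G$ is $L_2$-Lipschitz, then $\mathcal B(f)\le3+\log_2(1+L_2W^2R/L)$.

2) Let $0<\delta<1$ and $m_t=\lceil27W\delta^{-1}\sqrt{t+2}\,\ln(t+2)\rceil$. Then Algorithm \ref{alg2} is $\delta$-solution-private against $\cA$. For fixed $p,\kappa,\delta$, it reaches error $2^{-K}R$ with $O(K^{1+p/2}\ln^pK)$ gradient evaluations per node.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{pt3}.
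\end{proof}

\begin{remark}
In part 1), convergence is linear in both rounds and gradient evaluations. Given $\delta,\vartheta\in(0,1)$, take $m\ge9W\delta^{-1}\sqrt{2C/\vartheta+2}$. Definition \ref{priv} then holds among all profiles with $\mathcal B\le C/\vartheta$. By Markov's inequality, for every $f$ these include $f^a$ for all but a fraction $\vartheta$ of the points $a$.
\end{remark}

\subsection{Optimality Analysis}
The next theorem shows that no algorithm with a linear rate can avoid exceptional profiles. It assumes only that $f_1$ is accessed through queries. That is, each query of node $1$, and its final estimate, is a measurable function of the random choices, the earlier answers, and the entire functions $f_2,\ldots,f_n$. Unlimited communication and a trusted server are thus allowed.

\begin{theorem}\label{t4}
Fix $p\ge2$, $n\ge2$, $\mu<L$ and $0\le\delta<\varsigma\le1$. There are $c,K_0>0$ such that the following holds for $K\ge K_0$. Suppose that an algorithm is $\delta$-solution-private against $(\{1\},\emptyset)$. Suppose also that, for every profile, node $1$ makes at most $T$ gradient evaluations and then holds an estimate $\hat x$ with $\|\hat x-x^\star\|_\infty\le2^{-K}R$ with probability at least $\varsigma$. Then
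\[
T\ge c\,K^{1+p/2}/\ln^{3p+1}K .
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{pt4}.
\end{proof}

For $n\ge3$, some single node is a regular adversary, because a connected graph has a vertex that is not a cut vertex. Theorems \ref{t3} and \ref{t4} therefore match. Under solution privacy against all regular adversaries, the best worst-case error after $T$ evaluations per node is
\[
R\exp\big(-T^{2/(p+2)+o(1)}\big),\qquad p\ge2.
\]
Theorem \ref{t4} fails for $p=1$, where a trusted server can run bisection, whose queries depend on $x^\star$ alone.

Finally, standard two-party arguments \cite{bjks,mpr} can be adapted to show that both conditions in the definition of regularity are needed.

\begin{theorem}\label{t5}
Consider an algorithm on $\mathcal G$, without a server, in which the estimate of each node converges in probability to $x^\star$ for every profile.

1) If $\cA$ has at least two hidden components, the algorithm is not $\delta$-solution-private against $\cA$ for any $\delta<1$.

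2) If $\emptyset\ne S\subsetneq\cV$, it is not $\delta_0$-solution-private against both $(S,\emptyset)$ and $(\cV\setminus S,\emptyset)$, where $\delta_0>0$ depends only on $n$ and $\kappa$.
\end{theorem}
\begin{proof}
The proof is given in Appendix \ref{pt5}.
\end{proof}

\section{EXAMPLE}
Least squares, the test problem of \cite{chen}, permits a comparison in closed form. Let $f_i(x)=\|A_ix-b_i\|^2$ with $\mu I\preceq2A_i^\top A_i\preceq LI$. If PrFTPS-GD starts from a common point, each node learns $G$ at every iterate. Any $p+1$ affinely independent iterates then determine $\sum_iA_i^\top A_i$ and $\sum_iA_i^\top b_i$. Two equivalent profiles with different values of $G$ at the starting point are distinguished with certainty by a single node.

Under Algorithm \ref{alg2}, $\beta_f\equiv0$ because $G$ is affine. With $m_t\equiv\lceil12W/\delta\rceil$, inequality \eqref{leak} gives $\TV_\cA\le\delta$ for every regular $\cA$ and all equivalent least squares profiles. The algorithm need not be told that the costs are quadratic.

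\section{CONCLUSION AND FUTURE WORK}
We have shown that agents on a digraph can solve \eqref{pro} while disclosing essentially only its solution. A linear rate in gradient evaluations is attainable for most minimizers, and the optimal worst-case exponent of $\log(1/\varepsilon)$ is $1+p/2$ for $p\ge2$.

A factor polynomial in $\log\log(1/\varepsilon)$ remains between the two bounds. We have also not optimized the dependence on $\delta$ or the message size, which grows with $t$.

\appendix
\subsection{Proof of Lemmas \ref{lmask} and \ref{leval}}\label{plem}
Take two inputs $(g_i)$ that agree on $\cN$ and have the same component sums. Their difference has sum zero on each hidden component. It is therefore the net inflow of a group-valued flow on a spanning tree of that component, as one sees by removing leaves one at a time. Translating the masks by this flow preserves their law, fixes the exposed masks, and compensates for the change of input. This proves Lemma \ref{lmask}.

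In Algorithm \ref{alg1}, each of the two protocol rounds takes one round of masking and one flood, and all messages are delivered correctly. Let $\cA$ be regular. By Lemma \ref{lmask}, what it observes in one delivery can be sampled from the elements of $\cN$ and the sum of the message and the pad. If the receiver is in $\cN$, these data can be sampled from the message, which belongs to the view of $\cN$ in Proposition \ref{mpc}. Otherwise, the sum is uniform and independent of the underlying protocol, and the elements of $\cN$ are zeros or a message sent by $\cN$. Thus all observations can be sampled from the view of $\cN$, and Lemma \ref{leval} follows from Proposition \ref{mpc}.

\subsection{Proof of Lemma \ref{lest} and Theorem \ref{t1}}\label{pt1}
We omit the index $t$ from $h,d,N,Q,\epsilon$. For $v\in\mathcal Q_t$ we have $\|G(v)\|\le3L\sqrt pR_t$. The sum $\sum_iy_i(v)$ is congruent modulo $Q$ to $nG(v)/(Ld)$ minus a vector in $[0,n)^p$. The entries of this difference have modulus at most $12n\sqrt pN+n<Q/2$. Hence $\|\tilde G(v)-G(v)\|\le\epsilon$.

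Let $\bar G$ be the multilinear interpolant of the exact values $G(v)$. The value $\bar G(z)$ is a convex combination of values at lattice points within $\sqrt p\,h$ of $z$, and interpolation reproduces affine maps. In particular, $\|\bar G-\tilde G\|\le\epsilon$ and $\|\bar G-G\|\le L\sqrt p\,h$ on $\mathcal Z_t$. Choose $z^\circ\in\mathcal Z_t$ with $\|z^\circ-x^\star\|\le\sqrt p\,d/2$. The selection rule gives
\begin{equation}\label{sel}
\|\bar G(z_t)\|\le\|\bar G(z^\circ)\|+3\epsilon .
\end{equation}
Since $\|G(z^\circ)\|\le\epsilon/2$ and $4\epsilon=L\sqrt p\,h/(t+1)$,
\[
\mu\|z_t-x^\star\|\le\|G(z_t)\|\le2L\sqrt p\,h+\tfrac72\epsilon\le3L\sqrt p\,h .
\]
This is the first bound of Lemma \ref{lest}. It implies the second if $b:=b_f(h,s_t)=1$.

Let $b<1$, and let $A$ attain the minimum in \eqref{bdef}. By the first bound, the vertices of the cells of $z_t$ and $z^\circ$ lie within $Wh$ of $x^\star$. At both points, therefore, $\|\bar G(z)-A(z-x^\star)\|\le bL\sqrt p\,h$. With \eqref{sel}, this yields
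\[
\mu\|z_t-x^\star\|\le\|A(z_t-x^\star)\|\le2bL\sqrt p\,h+\tfrac72\epsilon ,
\]
which proves the lemma.

As $m_t\ge3W$, the lemma gives $\|z_t-x^\star\|\le R_t/4$. Also $\|d\zeta_t\|_\infty\le R_t/4$. Thus $\|x(t+1)-x^\star\|_\infty\le R_t/2$, and the error bound follows by induction. An iteration takes $\Delta+1+2(\Delta+1)$ rounds, and $|\mathcal Q_t|\le(2m_t+3)^p$.

\subsection{Proof of Theorem \ref{t2}}\label{pt2}
We need a standard fact on Hellinger distances of processes (cf.\ \cite{js}).

\begin{lemma}\label{lchain}
Let $P,P'$ be laws of a finite random sequence. Let $\eta_k$ be the squared Hellinger distance between the two conditional laws of term $k$, as a function of the preceding terms.

a) If $\eta_k\le\bar\eta_k$ for constants $\bar\eta_k$, then $\TV^2(P,P')\le\sum_k\bar\eta_k$.

b) The measure $\min(P,P')$ gives mass at most $e^{-x/2}$ to the event $\sum_k\eta_k\ge x$.
\end{lemma}
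\begin{proof}
The geometric mean of the two conditional laws has mass $1-\eta_k/2\le e^{-\eta_k/2}$. Integrating from the last term to the first gives $\int\sqrt{dP\,dP'}\ge1-\sum_k\bar\eta_k/2$ in case a), and $\int e^{\sum_k\eta_k/2}\sqrt{dP\,dP'}\le1$ in general. Both claims follow.
\end{proof}

1) Give the adversary all masked gradients before rounding. Conditionally on the past and on $s_t$, Lemma \ref{lmask} shows that these and the exposed masks have the same law under $f$ and $f'$. The rest of iteration $t$ is computed from them, public data and fresh randomness. The claim follows by induction on $t$.

2) Let $\Xi$ consist of the labels, all shifts, all masks used on gradients, and the seeds of $\cN$. We draw masks for $(2m_t+3)^p$ points at iteration $t$, so that the law of $\Xi$ does not depend on the profile. The arguments that $\cN$ supplies to $\Phi_t$ are functions of its own costs, $\Xi$ and $x(t)$. By Lemma \ref{leval}, $\mathcal I_\cA$ can be sampled from $\Xi$ and $(x(t))_{t\ge0}$ by the same rule for $f$ and $f'$. It thus suffices to compare the two laws of $(x(t))_{t\ge0}$ given $\Xi$.

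Given $\Xi$ and a common past, the two profiles determine points $z_t,z_t'\in\mathcal Z_t$. Since some seed is honest, the coordinates of $\zeta_t$ are independent with probabilities $(N_t-|k|)_+^2/S_t$. A unit shift changes $2N_t$ of their square roots by $S_t^{-1/2}$ each, so it has $H^2=2N_t/S_t\le3/N_t^2$. The triangle inequality and subadditivity give
\[
\eta_t\le\frac{3\|z_t-z_t'\|^2}{d_t^2N_t^2}=\frac{48\|z_t-z_t'\|^2}{R_t^2}.
\]
Write $b=b_f(h_t,s_t)$ and $b'=b_{f'}(h_t,s_t)$. The minimizers coincide, so Lemma \ref{lest} gives $\|z_t-z_t'\|\le3\kappa\sqrt p\,h_t(b+b'+(t+1)^{-1})$. Hence
\[
\eta_t\le81W^2\big(b^2+b'^2+(t+1)^{-2}\big)/m_t^2 .
\]
The right side is a constant given $\Xi$. Apply Lemma \ref{lchain}a), let the horizon tend to infinity, and average over $\Xi$ with Jensen's inequality. This gives \eqref{leak}.

\subsection{Proof of Theorem \ref{t3}}\label{pt3}
1) Inequality \eqref{const} follows from \eqref{leak}. The bound \eqref{avg} rests on the $L^2$ case of Dorronsoro's estimate \cite{dor}, which we prove in the form needed. Below, $C$ denotes constants depending only on $p,\kappa$.

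Let $\psi$ be a smooth probability density supported in the unit ball, and let $\psi_h=h^{-p}\psi(\cdot/h)$. The Jacobian $A_h(a)$ of $G*\psi_h$ at $a$ is symmetric with spectrum in $[\mu,L]$. The average gradient of $f^a$ is $G-G(a)$. In \eqref{bdef}, take $A=A_h(a)$ and bound the squared maximum by the sum of squares. Averaging over $s$ turns the sum into an integral, so that $pL^2\beta_{f^a}^2(h)$ is at most
\begin{equation}\label{sq}
h^{-2}\int_{\|y\|\le W}\|G(a+hy)-G(a)-hA_h(a)y\|^2dy .
\end{equation}
Let $G_0$ be $G-G(0)$ times a smooth cutoff that equals $1$ on $[-2R,2R]^p$ and vanishes outside $[-3R,3R]^p$. The cutoff can be chosen so that $G_0$ is $CL$-Lipschitz. For $a\in[-R,R]^p$ and $h=h_t$, replacing $G$ by $G_0$, also in $A_h$, does not change \eqref{sq}, since $Wh_t\le R$.

After this replacement, the expression inside the norm, as a function of $a$, has Fourier transform
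\[
\big(e^{\mathrm ih\langle\xi,y\rangle}-1-\mathrm ih\langle\xi,y\rangle\hat\psi(h\xi)\big)\hat G_0(\xi).
\]
The first factor has modulus at most $C\min\{h^2\|\xi\|^2,1\}$, by Taylor expansion and the rapid decay of $\hat\psi$. Since the $h_t$ are geometric with ratio $1/2$,
\[
\sum_th_t^{-2}\min\{h_t^4\|\xi\|^4,1\}\le C\|\xi\|^2 .
\]
Plancherel's theorem now gives $\int\mathcal B(f^a)\,da\le CL^{-2}\int\|\nabla G_0\|^2\le CR^p$, which is \eqref{avg}.

If the Jacobian is $L_2$-Lipschitz, take $A=\nabla G(x^\star)$. Then $\beta_f(h_t)\le\min\{1,2^{-t}X\}$ with $X=L_2W^2R/L$. At most $1+\log_2(1+X)$ indices have $2^{-t}X>1$, and the others contribute at most $4/3$ to $\mathcal B(f)$.

2) Each numerator in \eqref{leak} is at most $3$, and $\sum_{k\ge2}1/(k\ln^2k)<3$. Thus $\TV_\cA^2\le81\cdot9\,\delta^2/27^2=\delta^2$. Summing $(2m_t+3)^p$ over $t<K$ gives the number of evaluations.

\subsection{Proof of Theorem \ref{t4}}\label{pt4}
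We hide nested random bumps in $f_1$ and construct two choices of the other costs that give the same minimizer. An accurate algorithm must find every bump. We show that finding a bump within $M$ queries separates the two choices by a squared Hellinger distance of about $M^{-2/p}$, and that these amounts add up.

\textit{Step 1: The instances.}
Let $\bar c=(\mu+L)/2$, $\mu_0=\mu$ and $\mu_1=L$. For $\theta\in\{0,1\}$, let $c_\theta=\bar c+(n-1)\mu_\theta$, and put $\lambda=c_1/(c_1-c_0)>1$. A constant $C_0\ge\lambda\sqrt p$ is fixed below. For positive integers $M$ and $\bar k$, set
\begin{gather*}
\varrho=15C_0M^{1/p},\quad j_0=\lceil\log_2(4\varrho)\rceil,\quad J=3j_0,\\
\ell_k=2^{-(J+3)(k-1)}R/(4C_0),\quad k=1,\ldots,\bar k.
\end{gather*}
Let $U=(2^{-2J}\Z/\Z)^p$. For $u\in U$, let $\pi(u)\in[0,1/2]^p$ list the distances of the coordinates of $u$ to $\Z$. Let $\omega=(u,j,w)$ be uniform on
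\[
U\times\{j_0,\ldots,J\}\times\big(2^{-J}\Z^p\cap[-\tfrac12,\tfrac12]^p\big).
\]
Draw independent copies $\omega_k=(u_k,j_k,w_k)$. Put $u_k^0=u_k$ and $u_k^1=u_k+2^{-j_k}w_k$, each of which is uniform on $U$. Define
\begin{gather*}
e_k=\pi(u_k^1)-\pi(u_k^0),\qquad \bar y_\theta=\textstyle\sum_k\ell_k\pi(u_k^\theta),\\
a_k=\textstyle\sum_{l\le k}\ell_l(\pi(u_l)+\lambda e_l),\qquad r_k=C_0\ell_k2^{-j_k}.
\end{gather*}
Then $\|e_k\|\le2^{-j_k}\sqrt p/2$. Let $B_k$ be the closed ball with center $a_k$ and radius $r_k$. These balls are nested, because
\begin{equation}\label{nest}
\|a_{k+1}-a_k\|+r_{k+1}\le2C_0\ell_{k+1}\le r_k/4 .
\end{equation}
Fix a smooth $\chi$ with support in the open unit ball and $\chi(x)=1$ for $\|x\|\le1/2$. Let
\begin{align*}
\phi_k(x)&=-c_0\lambda\ell_k\langle e_k,x-a_k\rangle\,\chi\big((x-a_k)/r_k\big),\\
f_1(x)&=\bar c\|x\|^2/2+\textstyle\sum_k\phi_k(x),\\
f_i^\theta(x)&=\mu_\theta\|x\|^2/2-c_\theta\langle\bar y_\theta,x\rangle/(n-1),\quad i\ge2 .
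\end{align*}
The Hessian of $\phi_k$ has norm at most $C_\chi c_0\lambda\sqrt p/C_0$, where $C_\chi$ depends only on $\chi$. Fix $C_0$ so that this is at most $(L-\mu)/2$. By \eqref{nest}, these Hessians have disjoint supports, so $\mu I\preceq\nabla^2f_1\preceq LI$.

For either $\theta$, we have $\nabla F(x)=c_\theta(x-\bar y_\theta)+\sum_k\nabla\phi_k(x)$. Its zero lies in $B_1\cup\{\bar y_\theta\}\subset[-R,R]^p$, and this remains true if some bumps are removed. Let $a=a_{\bar k}=\bar y_0+\lambda(\bar y_1-\bar y_0)$. By \eqref{nest}, all $\phi_k$ are affine near $a$. Since $c_1(\lambda-1)=c_0\lambda$, both values of $\theta$ satisfy
\[
c_\theta(a-\bar y_\theta)=c_0\lambda(\bar y_1-\bar y_0)=-\textstyle\sum_k\nabla\phi_k(a).
\]
The two profiles thus share $f_1$ and the minimizer $a$.

Let $q_1,\ldots,q_T$ be the queries of node $1$, padded with $\hat x$ if there are fewer, and put $q_t=\hat x$ for $t>T$. Let $P_\theta$ be the joint law of $(\omega_k)_k$ and $(q_t)_t$. Privacy gives $\TV(P_0,P_1)\le\delta$.

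\textit{Step 2: The cost of finding one bump.}
For $q\in(\R^p)^M$ and a closed set $D$, let $\sigma_D$ be the first index $t$ with $q_t\in D$, or $M$ if there is none. For two measures on $(\R^p)^M$, let $H_D$ be the Hellinger distance between their images under $q\mapsto(q_1,\ldots,q_{\sigma_D})$. Enlarging $D$ cannot increase $H_D$. Let $D(u,j)$ be the closed ball with center $\pi(u)$ and radius $2C_02^{-j}$. Let $Y_u$ be the set of $q$ that have an entry in $D(u,j_0)$.

\begin{lemma}\label{lstage}
Let $\Gamma_u^0,\Gamma_u^1$, $u\in U$, be finite measures on $(\R^p)^M$, where the total masses of the $\Gamma_u^0$ average to $1$. If $\E\,\Gamma_u^0(Y_u)\ge1/2$, then
\[
\eta:=\E\,H_{D(u,j)}^2\big(\Gamma_u^0,\Gamma_{u+2^{-j}w}^1\big)\ge\gamma:=\frac1{19200\varrho^2J^4}.
\]
\end{lemma}
\begin{proof}
We compare $\Gamma_u^0$ with $\Gamma_{u+w}^0$ along the segment from $u$ to $u+w$, taking shorter steps near the queries.

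First, for fixed $u$, $q$, $j\le J$ and $1\le i\le2^j$,
\begin{equation}\label{hit}
\Pr\nolimits_w\{q\text{ meets }D(u\pm i2^{-j}w,j)\}\le(\varrho/i)^2 .
\end{equation}
Indeed, each coordinate of $\pi(u\pm i2^{-j}w)$ is a function of one coordinate of $w$ with at most three linear pieces, of slopes $\pm i2^{-j}$. It lies within $2C_02^{-j}$ of a given number with probability at most $3(4C_0/i+2^{-J})\le15C_0/i$. Independence of the coordinates and a union bound over the $M$ entries give $\min\{1,(\varrho/i)^p\}$. This is at most $(\varrho/i)^2$ because $p\ge2$.

Consider the dyadic intervals $I=[\alpha,\alpha']=[i2^{-j},(i+1)2^{-j}]$ in $[0,1]$ with level $j_0\le j<J$. Call $n_I=i+1$ the weight of $I$, and put
\[
D_I=D(u+\alpha w,j),\quad
\eta_I=H_{D_I}^2(\Gamma_{u+\alpha w}^0,\Gamma_{u+\alpha'w}^0).
\]
The ball $D_I$ contains $D(u+\alpha w,j+1)$ and $D(u+\alpha'w,j+1)$. Both $(u+\alpha w,w)$ and $(u+\alpha'w,-w)$ have the law of $(u,w)$. The triangle inequality through $\Gamma^1_{u+(\alpha+\alpha')w/2}$ therefore gives $\E\,\eta_I\le4\eta^{(j+1)}$, where $\eta^{(j)}$ is the expectation defining $\eta$ conditioned on $j$. Since $\sum_j\eta^{(j)}\le J\eta$, and $\sum_I1/n_I\le J$ on each level,
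\begin{equation}\label{energy}
\E\textstyle\sum_I\eta_I/n_I\le4J^2\eta .
\end{equation}

Let $\sigma=\sigma_{D(u,j_0)}$, and call $I$ \emph{blocked} if $\sigma_{D_I}<\sigma$. Start from the intervals of level $j_0$ and repeatedly halve every blocked interval of level below $J-1$. Call $(u,w,q)$ \emph{good} if the resulting partition of $[0,1]$ has no blocked interval and has total weight at most $\Lambda=300\varrho^2J^2$. We claim that, for every $u$ and $q$,
\begin{equation}\label{good}
\Pr\nolimits_w\{(u,w,q)\text{ is good}\}\ge1/2 .
\end{equation}
The initial intervals have total weight at most $4^{j_0}\le64\varrho^2$. The two halves of an interval of index $i$ have total weight $4i+3$. By \eqref{hit}, the expected weight of the partition is at most
\[
64\varrho^2+J\Big(3+\sum_{1\le i<2^J}7\varrho^2/i\Big)\le74\varrho^2J^2 .
\]
So the weight exceeds $\Lambda$ with probability less than $1/4$. On level $J-1$, an interval with $i+2\le4^{j_0}$ has $D_I\subset D(u,j_0)$ and cannot be blocked. By \eqref{hit}, some other interval of that level is blocked with probability at most $\varrho^2/(4^{j_0}-2)<1/4$. This proves \eqref{good}.

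For fixed $u,w$, stop all sequences at $\sigma$. Let $\nu$ be the stopped version of $\sum_{u'}\Gamma_{u'}^0$, and let $g_\alpha^2$, with $g_\alpha\ge0$, be the density of the stopped $\Gamma_{u+\alpha w}^0$ with respect to $\nu$. Being blocked, being good and lying in $Y_u$ are determined by the stopped sequence. If $I$ is not blocked, stopping at $\sigma$ is the same as stopping at $\min(\sigma,\sigma_{D_I})$. Hence
\[
\int_{I\text{ not blocked}}(g_\alpha-g_{\alpha'})^2d\nu\le\eta_I .
\]
On the good set, telescoping along the partition and the Cauchy--Schwarz inequality give
\[
(g_0-g_1)^2\le\Lambda\sum_{I\text{ not blocked}}(g_\alpha-g_{\alpha'})^2/n_I .
\]
Write $\|g\|_*^2=\E\int_{Y_u\cap\text{good}}g^2d\nu$. By \eqref{energy}, $\|g_0-g_1\|_*^2\le4\Lambda J^2\eta$.

On the other hand, \eqref{good} and the hypothesis give $\|g_0\|_*^2\ge1/4$. The point $u'=u+w$ is uniform and independent of $w$. So \eqref{hit}, with $j=j_0$ and $i=2^{j_0}$, gives $\|g_1\|_*^2\le\E\,\Gamma_{u'}^0(Y_{u'-w})\le1/16$. Thus $\|g_0-g_1\|_*\ge1/4$, and $\eta\ge1/(64\Lambda J^2)=\gamma$.
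\end{proof}

\textit{Step 3: Applying the lemma to each bump.}
Let $\tau_0=1$, and let $\tau_k\le\infty$ be the first $t$ with $q_t\in B_k$. Reveal $q_1$ first. At stage $k$, reveal $\omega_k$ and the queries up to and including index $\tau_k$. Let $\eta_k$ be the squared Hellinger distance between the conditional laws of stage $k$ under $P_0$ and $P_1$. Call stage $k$ \emph{short} if $\tau_k<\tau_{k-1}+M<\infty$. Let $\alpha_k$ be its probability of being short under $P_0$, given the earlier stages. We claim that, for almost every history under $\min(P_0,P_1)$,
\begin{equation}\label{dich}
\alpha_k\ge1/2\quad\Longrightarrow\quad\eta_k\ge\gamma .
\end{equation}

Fix $\omega_1,\ldots,\omega_{k-1}$. For $u\in U$, consider an auxiliary run in which the bumps $\phi_l$, $l\ge k$, are removed. In this run, $\bar y_\theta$ is formed with $u_k^\theta=u$ and with independent uniform $u_l^\theta$ for $l>k$. Let $P_u^\theta$ be the law of its query sequence. The removed bumps vanish outside $B_k$. Hence, under $P_\theta$ given $\omega_1,\ldots,\omega_k$, the queries up to and including $\tau_k$ have the same law as under $P_u^\theta$ with $u=u_k^\theta$.

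Now fix a history $(q_1,\ldots,q_{\tau_{k-1}})$ with $\tau_{k-1}<\infty$. Consider the block of $M$ queries starting at index $\tau_{k-1}$, in the coordinates $(x-a_{k-1})/\ell_k$, where $a_0=0$. Define $\Gamma_u^\theta$ as the conditional law of this block under $P_u^\theta$, multiplied by the likelihood ratio of the history under $P_u^\theta$ against $|U|^{-1}\sum_{u'}P_{u'}^\theta$. The masses of these measures average to $1$ over $u$.

Recall that $u_k^\theta$ is uniform. By Bayes' rule, the conditional law under $P_\theta$ of $\omega_k$ and the block stopped at $B_k$ is the prior of $\omega_k$ times $\Gamma_{u_k^\theta}^\theta$ stopped at $B_k$. In the new coordinates,
\[
B_k\subset D(u_k,j_k)\subset D(u_k,j_0).
\]
It follows that $\alpha_k\le\E\,\Gamma_u^0(Y_u)$ and that $\eta_k\ge\eta$. Lemma \ref{lstage} gives \eqref{dich}.

\textit{Step 4: Adding up the stages.}
By \eqref{dich}, Lemma \ref{lchain}b) and $\TV(P_0,P_1)\le\delta$, the $P_0$-probability that at least $\bar k/2$ stages have $\alpha_k\ge1/2$ is at most $\delta+e^{-\bar k\gamma/4}$. Outside this event, $\sum_k(1-\alpha_k)\ge\bar k/4$. The number of stages that are not short differs from this sum by a martingale of variance at most $\bar k/4$. By Chebyshev's inequality, that number is at most $\bar k/8$ with probability at most
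\begin{equation}\label{succ}
\delta+e^{-\bar k\gamma/4}+16/\bar k .
\end{equation}

Choose $M=\lfloor(K/\ln^6K)^{p/2}\rfloor$ and $\bar k=\lfloor K/(2J+6)\rfloor$. Then $J=\Theta(\ln K)$ and $\bar k\gamma=\Omega(\ln K)$, so \eqref{succ} is less than $\varsigma$ for large $K$. Also $r_{\bar k}\ge2^{-K/2}R\ge\sqrt p\,2^{-K}R$ for large $K$. An accurate estimate therefore lies in $B_{\bar k}$. In that case $\tau_{\bar k}\le T+1$, and at most $T/M$ stages are not short. As this has probability at least $\varsigma$, we conclude that
\[
T>\bar kM/8=\Omega\big(K^{1+p/2}/\ln^{3p+1}K\big).
\]

\subsection{Proof of Theorem \ref{t5}}\label{pt5}
For $S\subset\cV$, let $\Pi$ be the sequence of messages between $S$ and $\cV\setminus S$, listed in a fixed order within each round. Fix finitely many choices of costs for $S$, indexed by $k$, and for $\cV\setminus S$, indexed by $l$. Given the earlier messages, the law of a message depends only on the costs of the side that sends it. Take densities with respect to the average of these conditional laws. The law $P_{kl}$ of a finite prefix of $\Pi$ then has a density $U_kV_l$ with respect to a common measure. The factors $U_k$ change only at messages from $S$, and the factors $V_l$ only at the other messages.

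The estimates outside $S$ can be sampled from $l$ and $\Pi$. So, if $(k,l)$ and $(k',l)$ have different minimizers, then $\TV(P_{kl},P_{k'l})\to1$ as the prefix grows.

1) Let $S$ be a hidden component, so that $\cA$ sees $\Pi$. Start from $f_i=\mu\|x\|^2/2$ and fix a small $e\ne0$. For $k,l\in\{0,1\}$, add $k\langle e,x\rangle$ to a cost in $S$, and subtract $l\langle e,x\rangle$ from an honest cost outside $S$. Then
\begin{align*}
\int\!\sqrt{dP_{00}\,dP_{11}}&\le\frac12\int\!\sqrt{U_0U_1}\,(V_0+V_1)\\
&=\frac12\sum_{l=0}^1\int\!\sqrt{dP_{0l}\,dP_{1l}}\to0 .
\end{align*}
The profiles $(0,0)$ and $(1,1)$ are $\cA$-equivalent and have $\TV_\cA=1$.

2) Use costs that are a quadratic in $x_1$ plus $\mu(x_2^2+\cdots+x_p^2)/2$. The graph of $\partial_1\sum_{i\in S}f_i$ can be any rising line with slope in $|S|[\mu,L]$. The graph of $-\partial_1\sum_{i\notin S}f_i$ can be any falling line with slope in $-(n-|S|)[\mu,L]$. The two lines meet above $x_1^\star$.

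Take a parallelogram in the strip $|x_1|\le R$ whose sides have the middle slopes of these ranges. Join one rising side to the other by a zigzag that bounces between the falling sides, with steps so small that all its slopes are allowed. This gives rising lines $0,\ldots,r$, of which the first and last are sides, and consecutive ones meet on a falling side. Construct falling lines $0,\ldots,r$ in the same way. One can take $r$ to depend only on $n,\kappa$. Every rising line meets every falling line inside the parallelogram, so all pairs define profiles.

Suppose that the algorithm is $\delta$-solution-private against both sides. For each $k<r$ there is an $l(k)$ with $\TV(P_{k,l(k)},P_{k+1,l(k)})\le\delta$. Stop $\Pi$ as soon as $\max_kU_k>2\min_kU_k$ or $\max_lV_l>2\min_lV_l$. At a stop of the first kind, $\sum_k|U_k-U_{k+1}|\ge U_0/2$ and all $V_l\ge V_0/2$, so
\[
U_0V_0\le4\textstyle\sum_k|U_k-U_{k+1}|V_{l(k)} .
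\]
Such a stop thus has $P_{00}$-probability at most $8r\delta$. By symmetry, so does a stop of the second kind. Before stopping, the density of $P_{r0}$ is at least half that of $P_{00}$. These two profiles have different minimizers, so a stop occurs $P_{00}$-almost surely. Hence $\delta\ge1/(16r)$, and $\delta_0=1/(17r)$ has the stated property.

\end{document}
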